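\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{convention}[theorem]{Convention}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mpgw}{\mathsf{mPGW}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\ov}{\mathsf{ov}}
\newcommand{\Ov}{\mathsf{Ov}}
\newcommand{\define}[1]{\textbf{#1}}

\title{Partial and robust Gromov-Wasserstein registration of three-dimensional point clouds in almost linear time}
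\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust partial Gromov-Wasserstein distance compares two shapes while discarding outliers, but it is computed by local search, with no guarantee on the registration that is found. We give an algorithm with a worst-case guarantee for Euclidean point clouds. Suppose that a rigid motion brings two weighted clouds of $n$ points in $\R^3$ within average distance $\sigma$ of each other once an $\eps$ fraction of each is deleted, and that the remaining part is not nearly planar. For every fixed $\gamma>0$, we find in time $O(n^{1+\gamma})$ a motion and a matching which discard mass $O(\eps)$ and have average error $O(\sigma\log(1/\eps))$. The constants do not depend on $n$, so a constant fraction of adversarial outliers is tolerated. The noise level may be any inverse polynomial in $n$, and no correspondences, genericity or absence of symmetry are assumed. By comparison, the RANSAC search over triples takes cubic time. In dimension $d$ our running time is $O(n\log^3 n+n^{(d+1)/4+\gamma})$. As a consequence, we approximate the robust partial Gromov-Wasserstein distance in the plane and in space in almost linear time, with a multiplicative loss that depends on the distance but not on $n$. The main tool is a way of drawing coordinate frames from each cloud separately, in which an entropy inequality for distances makes frames from the two clouds coincide far sooner than chance would suggest.
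\end{abstract}

\section{Introduction}

Two scans of one object rarely consist of the same points. Each is perturbed by noise, each misses parts that the other contains, and each carries points that belong to no object at all. To register such data is to find the part that the scans share, together with the motion that aligns it, without knowing any correspondence in advance. Optimal transport gives this task a precise form. Building on the \textit{Gromov-Wasserstein (GW) distance} of M\'emoli \cite{memoli11}, the partial GW problem of Chapel et al.\ \cite{chapel} and the robust Wasserstein metric of Raghvendra et al.\ \cite{rsz}, Chhoa et al.\ \cite{chhoa} introduced the \textit{robust partial Gromov-Wasserstein distance}
\begin{equation}\label{eq:mpgw}
\mpgw_p^k(\mu,\nu)=\inf\big\{\eps\in[0,1] : \text{some partial coupling $\pi$ has } |\pi|\ge 1-\eps,\ \dis_p(\pi)\le k\eps\big\}.
\end{equation}
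Here $|\pi|$ is the mass that is matched, $\dis_p(\pi)$ measures how much the matching changes pairwise distances, and $k$ sets the exchange rate between noise and outliers. They prove that \eqref{eq:mpgw} is a metric and that it is stable under contamination.

The algorithmic question is left open in \cite{chhoa}. The implementation there applies a local method to a non-convex problem, at a cubic cost per step, and nothing bounds the gap between its output and the optimum. For point clouds in $\R^3$, the methods that do have guarantees follow RANSAC \cite{ransac,irani}: they fix three points of one cloud and try all $n^3$ triples of the other. The difficult inputs are regular or nearly symmetric shapes, for which neither moments nor local descriptors single out an alignment. A three-dimensional grid, for instance, has about $n^2$ essentially different motions that each match a constant share of it (Example \ref{ex:grid}). A method that goes through the plausible alignments one by one therefore cannot be subquadratic.

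We show that robust registration in $\R^3$ can nevertheless be carried out in almost linear time. The $n^2$ plausible alignments are represented implicitly, as pairs taken from two lists of about $n$ coordinate frames, and a good pair is then located by hashing. To our knowledge, this is the first subquadratic algorithm for three-dimensional registration whose worst-case guarantee allows both noise at an arbitrary polynomial scale and a constant fraction of adversarial outliers.

\paragraph{Main Contributions and Outline.} Section \ref{sec:basics} fixes notation and introduces our one geometric assumption, \textit{thickness} (Definition \ref{def:thick}), which says that the shared part of the clouds is not concentrated near a hyperplane. On thick clouds, a matching of small distortion is close to a rigid motion (Proposition \ref{prop:rigidity}).

The central construction is in Section \ref{sec:frames}. Theorem \ref{thm:frames} produces, from each of two clouds in $\R^d$, a list of about $n^{(d+1)/4}$ frames. Any given good alignment is, with constant probability, approximately the change of coordinates between a frame of the first list and a frame of the second. A frame is determined by $d$ points, which carry entropy up to $d\log n$. We choose these points scale by scale and let randomness common to both clouds decide their mutual distances. Lemma \ref{lem:entropy} shows that only $\frac{d+1}{2}\log n$ of the entropy is then left to chance, and the birthday paradox halves the exponent. Example \ref{ex:grid} shows that the exponent $(d+1)/4$ cannot be lowered for such lists.

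In Section \ref{sec:registration} we show that a cloud can be hashed in any frame in time $n^{\gamma}$ (Proposition \ref{prop:hash}) and deduce the main result, Theorem \ref{thm:main}. If some motion matches a thick part of mass $\theta$ with total displacement $\sigma$, then in time $O(n\log^3 n+n^{(d+1)/4+\gamma})$ we find a motion that matches mass $\theta^K$ with total displacement $O(\sigma\log\frac{e}{1-\theta})$. The constant $K$ is independent of $n$. The theorem covers both small contamination, where $\theta^K\ge1-K(1-\theta)$, and partial matching with any fixed overlap $\theta$.

Section \ref{sec:gw} returns to \eqref{eq:mpgw}. Theorem \ref{thm:gw} shows that, if $\mpgw_1^k=\eps$, then a matching of value $O(\eps\log(e/\eps))+n^{-\Omega(1)}$ can be found in almost linear time for $d\le3$. There is a H\"older version for $p>1$, and a constant factor for every $p$ is available in time $O(n^{(d+1)/2+\gamma})$. Earlier work is discussed in Section \ref{sec:related}, and the limits of the results in Section \ref{sec:limits}.

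\section{Basics of Robust Registration}\label{sec:basics}

\subsection{Background}

\paragraph{Point clouds and partial couplings.} A \define{point cloud} is a finitely supported probability measure on $\R^d$, with arbitrary weights. We write $|\alpha|$ for the total mass of a measure $\alpha$. A \define{rigid motion} is an isometry $g$ of $\R^d$, and $g\mu$ denotes the pushforward of $\mu$. A \define{partial coupling} of $\mu$ and $\nu$ is a nonnegative measure $\pi$ on $\R^d\times\R^d$ whose marginals satisfy $\pi_X\le\mu$ and $\pi_Y\le\nu$. For pairs $a=(x,y)$ and $a'=(x',y')$, put $\Delta(a,a')=\big||x-x'|-|y-y'|\big|$. For $p\in[1,\infty]$, define
\[
\dis_p(\pi)=\|\Delta\|_{L^p(\pi\otimes\pi)}
\qquad\text{and}\qquad
\cost_p(g,\pi)=\big\||gx-y|\big\|_{L^p(\pi)}.
\]
Since $|\pi|\le1$, both quantities increase with $p$, and the triangle inequality gives
\begin{equation}\label{eq:dis-cost}
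\dis_p(\pi)\le2\,\cost_p(g,\pi)\quad\text{for every rigid motion } g.
\end{equation}
This explains the notation in \eqref{eq:mpgw}.\footnote{Chhoa et al.\ also use a normalization by probability measures, written $\mathsf{PGW}_p^k$. It amounts to multiplying the bound $k\eps$ in \eqref{eq:mpgw} by $(1-\eps)^{2/p-1}$, which changes the distance by a factor of at most $4$.}

\paragraph{Thick measures.} Our assumption is a quantitative form of being full-dimensional.

\begin{definition}[Thickness]\label{def:thick}
A measure on $\R^d$ is \define{$w$-thick} if its support has diameter at most $1$ and, for every affine hyperplane, the points at distance at least $w$ from that hyperplane carry mass at least $w$.
\end{definition}

The bound on the diameter fixes the unit of length. Only the shared part of the clouds will be required to be thick, so outliers may lie far away. The uniform measure on a fine sample of a sphere or of a solid body is thick after rescaling, with $w$ depending on the shape and not on the number of points.

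\begin{convention}\label{conv}
We fix $d\ge2$, $A\ge1$, $\gamma\in(0,1]$ and $w\in(0,1/2]$, as well as $p$ where it appears. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on these. The clouds $\mu$ and $\nu$ have at most $n$ atoms each, all in the ball of radius $n^A$ about the origin. By increasing $n$, we may assume that it exceeds any given constant. We set
\[
\beta=\frac{\gamma}{2d^2},\qquad q=\text{the power of two in }[n^\beta,2n^\beta).
\]
Algorithms run on a real RAM with floor, logarithm, exponential and uniform random numbers. Dictionaries cost $O(\log n)$ per operation. \define{With high probability} means with probability $1-O(1/n)$.
\end{convention}

\subsection{From Distortion to Rigid Motions}

Call points $z_0,\dots,z_d$ a \define{fat simplex} if their diameter is at most $2$ and
\[
|\det(z_1-z_0,\dots,z_d-z_0)|\ge(w/4)^d.
\]
The condition does not depend on the order of the points, and it implies that the inverse of this matrix has norm $O(1)$.

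\begin{lemma}[Trilateration]\label{lem:tri}
Let $x,x'\in\R^d$ and put $\delta_i=\big||x-z_i|-|x'-z_i|\big|$.
\begin{enumerate}[(A)]
\item If $z_0,\dots,z_d$ is a fat simplex and $|x-z_0|\le1$, then $|x-x'|=O(\max_{0\le i\le d}\delta_i)$.
\item If $\frac{x+x'}2,z_1,\dots,z_d$ is a fat simplex and $|x-x'|\le1$, then $|x-x'|=O(\max_{1\le i\le d}\delta_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the identity $|x-z_i|^2-|x'-z_i|^2=2\langle x-x',\frac{x+x'}2-z_i\rangle$. In (B), its left side is $O(\delta_i)$, and we invert the edge matrix of the simplex. In (A), let $\delta=\max_i\delta_i$. If $\delta\ge1$, then $|x-x'|\le2|x-z_0|+\delta\le3\delta$. Otherwise the left sides are $O(\delta)$. Subtracting the identity for $i=0$ gives $\langle x-x',z_i-z_0\rangle=O(\delta)$ for every $i$, and we invert again.
\end{proof}

The next statement is a version for partial couplings of a familiar principle: near-isometries of thick sets are near isometries \cite{atv,memoli08}.

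\begin{proposition}[Rigidity]\label{prop:rigidity}
If $\pi$ is a partial coupling and $\pi_X$ is $w$-thick, then some rigid motion $g$ satisfies $\cost_p(g,\pi)=O(\dis_p(\pi))$.
\end{proposition}

\begin{proof}
Let $\tau=\dis_p(\pi)$, $B=2(d+1)/w$ and $f(a)=\|\Delta(a,\cdot)\|_{L^p(\pi)}$. By Markov's inequality, $\pi\{f>B\tau\}\le1/B$, and $\pi\{\Delta(a,\cdot)>B^2\tau\}\le1/B$ whenever $f(a)\le B\tau$. Any $d+1$ of these exceptional sets have total mass less than $w$. By thickness, we can therefore choose $a_i=(x_i,y_i)$ in the support of $\pi$, successively for $i=0,\dots,d$, so that $f(a_i)\le B\tau$, $\Delta(a_l,a_i)\le B^2\tau$ for $l<i$, and $x_i$ is at distance at least $w$ from the affine span of its predecessors. The $x_i$ form a fat simplex.

If $\tau\ge1$, let $g$ be the translation taking $x_0$ to $y_0$. Then $|gx-y|\le2+\Delta(a_0,(x,y))$ on the support of $\pi$, so $\cost_p(g,\pi)\le2+B\tau=O(\tau)$.

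If $\tau<1$, let $V$ and $V'$ be the matrices with columns $x_i-x_0$ and $y_i-y_0$. Their Gram matrices differ by $O(\tau)$, so $S=V'V^{-1}$ satisfies $\|S^{\mathsf T}S-\mathrm{Id}\|=O(\tau)$. An orthogonal polar factor $U$ of $S$ then satisfies $\|S-U\|=O(\tau)$. The motion $g(x)=y_0+U(x-x_0)$ has $|gx_i-y_i|=O(\tau)$ for all $i$. For $a=(x,y)$ in the support of $\pi$, Lemma \ref{lem:tri}(A) with $x'=g^{-1}y$ gives
\[
|gx-y|=O\Big(\tau+\sum_i\Delta(a_i,a)\Big).
\]
Taking $L^p(\pi)$ norms finishes the proof.
\end{proof}

\subsection{Probabilistic Tools}

We need three standard facts. The first describes the method of exponential clocks for correlated sampling \cite{angel,moulton}. Attach independent exponential variables $E_e$ of mean $1$ to the elements $e$ of a countable set. Given nonnegative, finitely supported weights $a\ne0$, the clocks \define{select} the element that minimizes $E_e/a_e$. This element has law proportional to $a$.

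\begin{lemma}[Exponential Clocks]\label{lem:clocks}
The same clocks select $e$ for both weights $a$ and $b$ with probability at least
\[
\frac{\min(a_e,b_e)}{\sum_f\max(a_f,b_f)}.
\]
If $a$ and $b$ are probability vectors, this is at least $\frac12\min(a_e,b_e)$.
\end{lemma}

\begin{proof}
Assume $a_e,b_e>0$. The event says that $E_f\ge E_e\max(a_f/a_e,b_f/b_e)$ for all $f\ne e$. Integrating over $E_e$ shows that its probability is $\big(\sum_f\max(a_f/a_e,b_f/b_e)\big)^{-1}$.
\end{proof}

\begin{lemma}[Birthday Bound]\label{lem:birthday}
Consider two experiments. In each of them, the mutually exclusive outcomes $t=1,\dots,N$ have probabilities at least $p_t$, where $p_t\ge M^{-2}$. If each experiment is repeated $M$ times, all independently, then some outcome occurs in both with probability at least $\frac15\sum_tp_t$.
\end{lemma}

\begin{proof}
Let $Z$ count the outcomes that occur in both. Then
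\[
\E Z\ge\sum_t(1-e^{-Mp_t})^2\ge\tfrac14\sum_t\min(Mp_t,1)^2\ge\tfrac14\sum_tp_t.
\]
Within one experiment, the occurrences of two distinct outcomes are negatively correlated, because $(1-a-b)^M\le(1-a)^M(1-b)^M$. Hence $\E Z^2\le\E Z+(\E Z)^2$. The second moment method gives $\Pr(Z>0)\ge\E Z/(1+\E Z)$, and $\sum_tp_t\le1$.
\end{proof}

Below, $H$ denotes Shannon entropy, with natural logarithms.

\begin{theorem}[Han's Inequality \cite{han}]\label{thm:han}
Let $V_1,\dots,V_d,W$ be random variables with finitely many values, and let $0\le s\le d$. The average of $H((V_i)_{i\in S}\mid W)$ over the sets $S$ of size $s$ is at least $\frac sd H(V_1,\dots,V_d\mid W)$.
\end{theorem}

\section{Sampling Frames}\label{sec:frames}

Let $z_1,\dots,z_d\in\R^d$ be affinely independent. A \define{frame} of this tuple is a rigid motion that takes $z_1$ to the origin and takes the Gram-Schmidt orthonormalization of $z_2-z_1,\dots,z_d-z_1$ to the first $d-1$ coordinate vectors. There are two frames, which differ by a reflection. Frames $F$ and $F'$ drawn from $\mu$ and $\nu$ propose the alignment $F'^{-1}F$.

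\begin{theorem}[Frame Sampling]\label{thm:frames}
Let $\sigma\ge n^{-A}$ and $M=\lceil n^{(1+2\beta)(d+1)/4}\rceil$. After $O(n\log n)$ preprocessing, one can sample in time $O(Mq^{d^2}\log n)$ two lists $\mathcal F$ and $\mathcal F'$, of at most $2M$ rigid motions each, with the following property. Let $g_*$ be any rigid motion and $\pi$ any partial coupling of $\mu$ and $\nu$ such that $\pi_X$ is $w$-thick and $\cost_1(g_*,\pi)\le\sigma$. Then, with probability $\Omega(1)$, there are $F\in\mathcal F$ and $F'\in\mathcal F'$ with
\begin{equation}\label{eq:goodpair}
|Fx-F'g_*x|=O(\sigma)\quad\text{for all } x\in\operatorname{supp}\pi_X .
\end{equation}
\end{theorem}

We describe the sampler, establish two lemmas, and then prove the theorem.

\subsection{The Sampler}

Put $\sigma_1=2\sigma/w$, and let $r_0$ be a sufficiently small power of two, depending only on $d$ and $w$. By Markov's inequality, the restriction $\bar\pi$ of $\pi$ to the pairs with $|g_*x-y|\le\sigma_1$ loses mass at most $w/2$. Its first marginal is therefore $(w/2)$-thick.

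If $\sigma_1>r_0$, we draw random atoms $x_0\sim\mu$ and $y_0\sim\nu$ and output the translations by $-x_0$ and $-y_0$. With probability at least $w^2/4$, both atoms lie in the supports of the marginals of $\bar\pi$. The left side of \eqref{eq:goodpair} is then at most $2+\sigma_1=O(\sigma)$. From now on we assume $\sigma_1\le r_0$.

\paragraph{Cells, tuples and labels.} Choose powers of two $r_0>r_1>\dots>r_J$, with consecutive ratios at most $q$, such that $\sigma_1\le r_J<2\sigma_1$ and $J=O(1)$. A \define{cell} of level $j$ is a half-open cube of the grid $r_j\Z^d$. The preprocessing records the masses of all nonempty cells, for both clouds.

A \define{tuple} of level $j$ is a sequence $T=(Q_1,\dots,Q_d)$ of cells of level $j$. Its \define{children} are the at most $q^{d^2}$ tuples of level $j+1$ obtained by choosing a subcell of each $Q_i$. If $z_i$ is the center of $Q_i$, the \define{label} of $T$ is
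\[
\ell(T)=\Big(\big\lfloor|z_i-z_l|/r_j\big\rfloor\Big)_{i<l}\in\Z^{\binom d2}.
\]
Put $u(T)=\prod_i\mu(Q_i)$, and let $u(T,e)$ be the sum of $u$ over the children of $T$ with label $e$. Define $u'(T)$ and $u'(T,e)$ in the same way from $\nu$.

\paragraph{Walks.} The following random choices are made once.
\begin{itemize}
\item A starting tuple for each cloud, formed by the level-$0$ cells of $d$ independent random atoms of that cloud.
\item Independent clocks $E_{j,e}$ for all levels $j\ge1$ and all labels $e$. They are generated when first needed and are common to both clouds.
\item Offsets $o_1,\dots,o_J$, independ and uniform in $\{-3d,\dots,3d\}^{\binom d2}$.
\end{itemize}
A \define{walk} in $\mu$ begins at the starting tuple. From a tuple $T$ of level $j-1$, it takes the label $e$ that minimizes $E_{j,e}/u(T,e)$. Using fresh randomness, it then moves to a child with label $e$, chosen with probability proportional to $u$. A walk in $\nu$ does the same with $u'$, using the clock $E_{j,e+o_j}$ for the label $e$.

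We run $M$ walks in each cloud. For each final tuple with affinely independent centers, both frames of the centers are added to the list of that cloud. The running time is as claimed.

\subsection{The Entropy of a Walk}

The grids of the two clouds are not aligned by $g_*$. The first lemma removes this difficulty at the cost of a constant factor in mass.

\begin{lemma}[Synchronized Clusters]\label{lem:clusters}
There are measures $\pi_0,\dots,\pi_d\le\bar\pi$, each of mass $\Omega(1)$, with the following properties.
\begin{enumerate}[(A)]
\item The first marginal of $\pi_i$ is supported in one level-$0$ cell, and any points taken from these $d+1$ cells, one from each, form a fat simplex.
\item For all $i$ and $j$, two pairs in the support of $\pi_i$ have first coordinates in the same level-$j$ cell if and only if they have second coordinates in the same level-$j$ cell.
\end{enumerate}
\end{lemma}

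\begin{proof}
The support of $\bar\pi_X$ meets at most $N=(2/r_0+1)^d$ cells of level $0$. Those of $\bar\pi_X$-mass less than $w/(4N)$ carry total mass less than $w/4$. By thickness, we can choose support points $x_0,\dots,x_d$ outside these light cells, each at distance at least $w/2$ from the affine span of its predecessors. Their determinant is at least $(w/2)^d$ in absolute value. If $r_0$ is small enough, restricting $\bar\pi$ to the cells of the $x_i$ gives (A).

For (B), color a pair $(x,y)$ by the residues modulo $4d$ of the integer coordinates of the cells containing $x$ and $y$, at all levels. There are $O(1)$ colors. Restrict each of the $d+1$ measures to its heaviest color. If two remaining pairs $(x,y)$ and $(x',y')$ have $x$ and $x'$ in one level-$j$ cell, then $|y-y'|\le(\sqrt d+2)r_j$. The integer coordinates of the cells of $y$ and $y'$ thus differ by less than $4d$, so they are equal. The converse is symmetric.
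\end{proof}

Let $Z_0,\dots,Z_d$ be the first coordinates of independent samples from the measures $\pi_i/|\pi_i|$, and let $Z_i^j$ be the level-$j$ cell of $Z_i$. A frame uses only $d$ of these points. The presence of one more is what makes the following estimate possible.

\begin{lemma}[Entropy Bound]\label{lem:entropy}
There are distinct indices $l_1,\dots,l_d\in\{0,\dots,d\}$ such that the random tuples $T_j=(Z_{l_1}^j,\dots,Z_{l_d}^j)$ satisfy
\begin{equation}\label{eq:entropy}
\sum_{j=1}^JH\big(T_j\mid T_{j-1},\ell(T_j)\big)\le\frac{d+1}2\log n+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix a level $j\ge1$ and an index $l$, and put $h_{l,j}=H(Z_l^j\mid Z_l^{j-1})$. Write $z_i$ for the center of $Z_i^j$. For $i\ne l$, let
\[
V_i=\big(Z_i^j,\ \lfloor|z_i-z_l|/r_j\rfloor\big).
\]
For a set $S$ of indices other than $l$, write $V_S=(V_i)_{i\in S}$ and
\[
h_{l,j}(S)=H(Z_l^j\mid Z_l^{j-1},V_S).
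\]
The $V_i$ are independent given $Z_l^j$, and $Z_l^j$ determines $Z_l^{j-1}$. By the symmetry of mutual information,
\begin{equation}\label{eq:mutual}
h_{l,j}-h_{l,j}(S)=H(V_S\mid Z_l^{j-1})-\sum_{i\in S}H(V_i\mid Z_l^j).
\end{equation}

Suppose that all $d$ of the variables $V_i$ are known. Any two possible values of $z_l$ then have distances to each $z_i$ that differ by less than $r_j$. By Lemmas \ref{lem:clusters}(A) and \ref{lem:tri}(B), these two values are $O(r_j)$ apart. Only $O(1)$ cells remain possible, so for the full set $S$ the quantity \eqref{eq:mutual} is at least $h_{l,j}-O(1)$.

Now average \eqref{eq:mutual} over the sets of size $s$. The sum on the right averages to exactly $s/d$ times its value for the full set. By Theorem \ref{thm:han}, the first term averages to at least $s/d$ times its value for the full set. Hence
\begin{equation}\label{eq:average}
\operatorname*{avg}_{|S|=s}\,h_{l,j}(S)\le\Big(1-\frac sd\Big)h_{l,j}+O(1).
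\end{equation}

For any distinct $l_1,\dots,l_d$, apply the chain rule and then drop some of the conditioning. This gives
\[
H\big(T_j\mid T_{j-1},\ell(T_j)\big)\le\sum_{t=1}^dh_{l_t,j}\big(\{l_1,\dots,l_{t-1}\}\big).
\]
Choose $(l_1,\dots,l_d)$ uniformly at random. Given $l_t$, its predecessors form a uniform set of size $t-1$ among the other $d$ indices. Also $\sum_jh_{l,j}\le H(Z_l^J)\le\log n$ for every $l$, since $\mu$ has at most $n$ atoms. By \eqref{eq:average}, the expected left side of \eqref{eq:entropy} is at most
\[
\sum_{s=0}^{d-1}\Big(1-\frac sd\Big)\log n+O(1)=\frac{d+1}2\log n+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frames}]
Fix the indices of Lemma \ref{lem:entropy}. Call a possible value of $(T_0,\dots,T_J)$ a \emph{path}, and write $P$ for the law of this sequence. The tuple $T_0$ is deterministic.

By Lemma \ref{lem:clusters}(B), each path has a \emph{partner} $(T_0',\dots,T_J')$, formed by the cells of the second coordinates. At each level, $T_j$ and $T_j'$ determine each other. Corresponding centers satisfy
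\begin{equation}\label{eq:centers}
|g_*z-z'|\le(\sqrt d+1)r_j .
\end{equation}
So the entries of $\ell(T_j)-\ell(T_j')$ have absolute value at most $2\sqrt d+3\le3d$. Put
\[
e_j=\big(\ell(T_j),\ell(T_j')\big),\qquad
\rho=\prod_{j=1}^JP(T_j\mid T_{j-1},e_j),\qquad
\kappa=\prod_{j=1}^JP(e_j\mid T_{j-1}).
\]
These are functions of the path, and the probability of the path is $\rho\kappa$.

\emph{Step 1: outliers change typical transition probabilities only by constants.} Since $\pi_i\le\pi$ and $|\pi_i|=\Omega(1)$, both $u(T_j)$ and $u'(T_j')$ are $\Omega(P(T_j))$. It follows that each of the ratios
\begin{equation}\label{eq:ratios}
\frac{u(T_{j-1})}{P(T_{j-1})},\qquad
\frac{u'(T_{j-1}')}{P(T_{j-1})},\qquad
\frac{u(T_{j-1},\ell(T_j))}{P(T_{j-1},e_j)},\qquad
\frac{u'(T_{j-1}',\ell(T_j'))}{P(T_{j-1},e_j)}
\end{equation}
is $\Omega(1)$ on every path. Each also has expectation $O(1)$ under $P$. Indeed, taking the expectation cancels the denominator and leaves a sum of numerators. The weights of all tuples of one level sum to $1$, and either label determines $e_j$ up to $O(1)$ choices. By Markov's inequality, all $4J$ ratios are $O(1)$ outside a set of paths of probability at most $\beta/4$.

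\emph{Step 2: a set of good paths.} The variable $\log(1/\rho)$ is nonnegative. Its expectation is $\sum_jH(T_j\mid T_{j-1},e_j)$, which is bounded by \eqref{eq:entropy}. By Markov's inequality, with probability at least $\beta/(1+\beta)\ge\beta/2$,
\begin{equation}\label{eq:rho}
\rho=\Omega\big(n^{-(1+\beta)(d+1)/2}\big).
\end{equation}
There are $O(1)$ possible sequences of label differences. We can therefore fix a set $\mathcal G$ of paths, with $P(\mathcal G)=\Omega(1)$, on which \eqref{eq:rho} holds, the ratios \eqref{eq:ratios} are $O(1)$, and $\ell(T_j)-\ell(T_j')=o_j^*$ for fixed vectors $o_j^*$.

With probability $\Omega(1)$, the sampler chooses the starting tuples $T_0$ and $T_0'$ and the offsets $o_j=o_j^*$. We condition on this event.

\emph{Step 3: the common randomness.} Call a path in $\mathcal G$ \emph{open} if, for every $j$, a walk in $\mu$ standing at $T_{j-1}$ would take the label $\ell(T_j)$, and a walk in $\nu$ standing at $T_{j-1}'$ would take the label $\ell(T_j')$. This depends only on the clocks, and the two labels use the same clock. By \eqref{eq:ratios},
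\[
\frac{u(T_{j-1},\ell(T_j))}{u(T_{j-1})},\ \ \frac{u'(T_{j-1}',\ell(T_j'))}{u'(T_{j-1}')}\ =\ \Omega\big(P(e_j\mid T_{j-1})\big).
\]
Clocks at different levels are independent. By Lemma \ref{lem:clocks}, the path is thus open with probability $\Omega(\kappa)$. Consequently,
\begin{equation}\label{eq:open}
\E\sum_{\text{open paths}}\rho=\Omega\Big(\sum_{\mathcal G}\rho\kappa\Big)=\Omega(P(\mathcal G))=\Omega(1).
\end{equation}

\emph{Step 4: the fresh randomness.} Fix the clocks, so that the walks are independent. On a path in $\mathcal G$, the lower bounds on $u(T_j)$ and $u'(T_j')$, together with the upper bounds on \eqref{eq:ratios}, give
\[
\frac{u(T_j)}{u(T_{j-1},\ell(T_j))},\ \ \frac{u'(T_j')}{u'(T_{j-1}',\ell(T_j'))}\ =\ \Omega\big(P(T_j\mid T_{j-1},e_j)\big).
\]
So there is a constant $c_1>0$ such that a walk in $\mu$ follows a given open path, and a walk in $\nu$ follows its partner, each with probability at least $c_1\rho$. By \eqref{eq:rho}, $c_1\rho\ge M^{-2}$ for large $n$. Apply Lemma \ref{lem:birthday} with the open paths as outcomes, and average over the clocks using \eqref{eq:open}. With probability $\Omega(1)$, some path and its partner are both followed.

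\emph{Step 5: the frames.} Let $z_i$ and $z_i'$ be the final centers of this path and its partner. By \eqref{eq:centers}, $|g_*z_i-z_i'|\le(\sqrt d+1)r_J$, which is $O(\sigma)$ and also at most $(\sqrt d+1)r_0$. The points $g_*z_i$ form a face of a fat simplex. For small $r_0$, Gram-Schmidt orthonormalization is uniformly Lipschitz on the $(\sqrt d+1)r_0$-neighborhood of such faces. If $F$ is a frame of $(z_i)$, then $Fg_*^{-1}$ is a frame of $(g_*z_i)$. Hence one of the two frames $F'$ of $(z_i')$ differs from $Fg_*^{-1}$ by $O(\sigma)$ on the ball of radius $2$ about $g_*z_1$. This ball contains $g_*(\operatorname{supp}\pi_X)$, which proves \eqref{eq:goodpair}.
\end{proof}

\begin{example}[The Exponent Is Optimal for Lists]\label{ex:grid}
Let $\mu=\nu$ be uniform on the points of $h\Z^d$ in a ball of diameter $1$, so that $n\asymp h^{-d}$. Let $g_*$ be any rigid motion that moves this ball by at most $1/100$. Spread each atom in the concentric ball of half the radius over its grid cube, apply $g_*$, and collect the mass at the nearest grid points. This gives a partial coupling whose first marginal is thick and whose displacements are at most $\sigma=\sqrt d\,h$.

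The group of rigid motions has dimension $d(d+1)/2$. There are thus $\Omega(h^{-d(d+1)/2})=\Omega(n^{(d+1)/2})$ such motions $g_*$, no two of which satisfy \eqref{eq:goodpair} with the same pair $F,F'$. Any lists with the property in Theorem \ref{thm:frames} must therefore have $\E|\mathcal F||\mathcal F'|=\Omega(n^{(d+1)/2})$.
\end{example}

\section{Robust Registration in Almost Linear Time}\label{sec:registration}

It remains to find a good pair of frames without examining all pairs. We cannot afford even to move the whole cloud into each frame, so we need a hash function that reads only a small part of it.

\subsection{Overlap and Hashing}

\paragraph{Overlap.} For point clouds $\alpha$ and $\alpha'$, a mesh $s>0$ and a shift $\xi\in\R^d$, put
\[
\ov(\alpha,\alpha';s,\xi)=\sum_Q\min\big(\alpha(Q),\alpha'(Q)\big),
\]
where $Q$ runs over the cubes of the grid $\xi+s\Z^d$. Fix $s_0>0$ and an integer $I=O(\log n)$ such that the meshes $s_i=2^{-i}s_0$, $0\le i\le I$, are at least $n^{-A}$. Let $\omega_i=2^{-i-1}$ for $i<I$ and $\omega_I=2^{-I}$, so that $\sum_i\omega_i=1$. Define
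\[
\Ov_\xi(\alpha,\alpha')=\sum_{i=0}^I\omega_i\,\ov(\alpha,\alpha';s_i,\xi),
\qquad
\Ov(\alpha,\alpha')=\E_\xi\,\Ov_\xi(\alpha,\alpha'),
\]
where $\xi$ is uniform in $[0,s_0)^d$. The following lemma is the usual comparison between transport and shifted grids \cite{charikar,thaper}.

\begin{lemma}[Overlap and Matchings]\label{lem:overlap}
Let $\alpha$ and $\alpha'$ have at most $n$ atoms each.
\begin{enumerate}[(A)]
\item Every partial coupling $\pi$ satisfies $\Ov(\alpha,\alpha')\ge|\pi|-\sqrt d\,(I+1)s_0^{-1}\int|x-y|\,d\pi$.
\item Given $\xi$, one can compute in time $O(n\log^2n)$ the value $t=\Ov_\xi(\alpha,\alpha')$ and a partial coupling $\pi$ with $|\pi|\ge t$ and $\int|x-y|\,d\pi\le\sqrt d\,s_0\big(2^{-I}+4(1-t)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A randomly shifted grid of mesh $s_i$ separates $x$ from $y$ with probability at most $\sqrt d\,|x-y|/s_i$. The overlap is at least the $\pi$-mass of the pairs that are not separated, and $\omega_i/s_i\le1/s_0$. This proves (A).

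For (B), write $t_i=\ov(\alpha,\alpha';s_i,\xi)$. For $i=I,\dots,0$ in turn, match as much of the remaining mass as possible inside each cube of mesh $s_i$. The mass matched by the end of stage $i$ is $t_i$. So the final mass is $t_0\ge t$, and the total displacement is at most
\[
\sqrt d\Big(s_I+\sum_{i<I}s_i(1-t_{i+1})\Big).
\]
Now use $s_i\le4\omega_{i+1}s_0$.
\end{proof}

\paragraph{Descents.} Consider $L$ nested grids. We view their cubes as a tree with root $\R^d$, whose leaves are the cubes of the finest grid, and we attach an independent clock to each cube. Let $a$ assign a nonnegative weight to every cube, with only finitely many weights nonzero. The \define{descent} with weights $a$ starts at the root and repeatedly moves to the child that the clocks select. It \define{fails} if all children have weight zero. If $a$ is a probability measure, the descent ends at the leaf $Q$ with probability $a(Q)$.

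\begin{lemma}[Coupled Descents]\label{lem:descent}
Let $m$ and $U$ be finitely supported measures, with $U\neq 0$, such that $m(Q)\le a(Q),b(Q)\le U(Q)$ for every cube $Q$. Descents with weights $a$ and $b$ that use the same clocks end at the same leaf with probability at least $(|m|/|U|)^L$.
\end{lemma}

\begin{proof}
We may assume $m\ne0$. Let $Q_0=\R^d,Q_1,\dots,Q_L$ be a branch with $m(Q_L)>0$. By Lemma \ref{lem:clocks}, both descents follow it with probability at least
\[
\prod_{j=1}^L\frac{m(Q_j)}{U(Q_{j-1})}=\frac{m(Q_L)}{|m|}\prod_{j=0}^{L-1}\frac{m(Q_j)}{U(Q_j)}.
\]
The sum over branches is the expectation of the last product when the leaf is drawn from $m/|m|$. Under this law, $\E[U(Q_j)/m(Q_j)]\le|U|/|m|$ for each $j$. Two applications of Jensen's inequality give
\[
\E\prod_{j<L}\frac{m(Q_j)}{U(Q_j)}\ge\exp\Big(-\sum_{j<L}\E\log\frac{U(Q_j)}{m(Q_j)}\Big)\ge\Big(\frac{|m|}{|U|}\Big)^L.\qedhere
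\]
\end{proof}

\begin{proposition}[Hashing in a Frame]\label{prop:hash}
Let $L=\lceil2A/\beta\rceil+1$. After $O(n\log^2n)$ preprocessing, one can draw random functions $\mathsf h$ such that $\mathsf h(\mu,F)$ and $\mathsf h(\nu,F')$ can be evaluated in time $O(q^{2d}\log n)$ for any rigid motions $F$ and $F'$, and
\[
\Ov(F\mu,F'\nu)^{2L}-O(1/q)\ \le\ \Pr\big(\mathsf h(\mu,F)=\mathsf h(\nu,F')\big)\ \le\ \Ov(F\mu,F'\nu)+O(1/q).
\]
\end{proposition}

\begin{proof}
To draw $\mathsf h$, choose $i$ with probability $\omega_i$ and put $t_j=s_iq^{L-j}$ for $1\le j\le L$. Note that $t_1\ge n^A$. Take the grids of meshes $t_j$ with a common uniform shift in $[0,t_1)^d$. Their clocks are generated when first needed.

First consider the \emph{ideal} descents, with weights $F\mu$ and $F'\nu$. Fix $i$ and the shift, and let $t$ be the overlap in the finest grid. The leaves have laws $F\mu$ and $F'\nu$, so they agree with probability at most $t$. For a lower bound, let $m$ and $U$ give each leaf the smaller and the larger of its two masses. By Lemma \ref{lem:descent}, the leaves agree with probability at least $(t/(2-t))^L\ge t^{2L}$. Averaging over $i$ and the shift, and using Jensen's inequality, gives the stated bounds without the error terms.

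Next we replace the weights by ones that are cheap to compute. Let $\mu_j$ be obtained from $\mu$ by moving each atom to the center of its cube in the fixed grid $(t_j/q)\Z^d$. The preprocessing stores these measures for all $i$ and $j$, and likewise for $\nu$. We give a cube $Q$ of mesh $t_j$ the weight $(F\mu_j)(Q)$, and we let $\mathsf h(\mu,F)$ be the leaf reached by the resulting descent. A failure is counted as different from every value, including another failure. The weights of all children of a cube are found by looking up the $O(q^{2d})$ centers that $F$ can map into that cube. At the root, we use the fact that $\mu_1$ has $O(q^d)$ atoms.

Call an atom of $\mu$ \emph{bad} if, for some $j$, its image under $F$ and the image of its $j$-th rounding lie in different cubes of mesh $t_j$. The total mass $b$ of the bad atoms has expectation $O(1/q)$ over the shift. Let $m$ be the image under $F$ of the atoms that are not bad. Let $U$ be $F\mu$ plus the images of all $L$ roundings of the bad atoms. Both the ideal weights and the actual weights lie between $m$ and $U$, while $|m|=1-b$ and $|U|=1+Lb$. By Lemma \ref{lem:descent}, the two descents differ with probability at most $L(L+1)b$. The same argument applies to $\nu$, so the probability of agreement changes by $O(1/q)$.
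\end{proof}

\subsection{The Registration Theorem}

\begin{theorem}[Robust Registration]\label{thm:main}
There are a constant $K$, at most an absolute multiple of $Ad^5/\gamma^2$, and a randomized algorithm with the following property. The input consists of $\mu$ and $\nu$ as in Convention \ref{conv}, and of numbers $\sigma\ge n^{-A}$ and $\theta\in[w,\,1-n^{-\beta/2}]$. The running time is
\[
O\big(n\log^3n+n^{(d+1)/4+\gamma}\big).
\]
Suppose that there are a rigid motion $g_*$ and a partial coupling $\pi_*$, with $w$-thick first marginal, such that
\[
|\pi_*|\ge\theta\qquad\text{and}\qquad\cost_1(g_*,\pi_*)\le\sigma.
\]
Then, with high probability, the algorithm returns a rigid motion $g$ and a partial coupling $\pi$ such that
\[
|\pi|\ge\theta^K\qquad\text{and}\qquad\cost_1(g,\pi)=O\Big(\sigma\log\frac e{1-\theta}\Big).
\]
\end{theorem}

For $d=3$ the running time is $O(n^{1+\gamma})$. For $d=2$ and $\gamma=1/4$ it is $O(n\log^3n)$.

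\begin{proof}
\emph{Choice of meshes.} Put $\eps=1-\theta$ and $I=\lceil\log_2(1/\eps)\rceil$. A pair $F,F'$ satisfying \eqref{eq:goodpair} for $(g_*,\pi_*)$ has $\int|Fx-F'y|\,d\pi_*\le C_0\sigma$, for a constant $C_0\ge1$. Set
\[
s_0=\frac{\sqrt d\,C_0(I+1)\sigma}{w\eps}.
\]
Then $s_I\ge\eps s_0/2\ge n^{-A}$. By Lemma \ref{lem:overlap}(A), such a pair satisfies
\begin{equation}\label{eq:near}
\Ov(F\mu,F'\nu)\ge\theta-w\eps\ge\theta^2.
\end{equation}

\emph{Fingerprints.} Put
\[
K_0=\frac{5L(d+4)}\beta,\qquad
\lambda=\Big\lceil\frac{(d+4)\log n}{K_0\log(1/\theta)}\Big\rceil=O(n^{\beta/2}\log n).
\]
Call a pair of frames \emph{near} if it satisfies \eqref{eq:near}, and \emph{far} if $\Ov(F\mu,F'\nu)<\theta^{2K_0}$. The differences $\theta^{4L}-\theta^{5L}$ and $\theta^{K_0}-\theta^{2K_0}$ are $\Omega(\eps)=\Omega(n^{-\beta/2})$. For large $n$, they exceed the error terms in Proposition \ref{prop:hash}. One hash function therefore agrees on a near pair with probability at least $\theta^{5L}$, and on a far pair with probability at most $\theta^{K_0}$.

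Following \cite{indyk}, we define a \emph{fingerprint} by concatenating $\lambda$ independent hash functions. Fingerprints agree on a near pair with probability at least $\theta^{5L\lambda}\ge w^{5L}n^{-\beta}$. They agree on a far pair with probability at most $n^{-(d+4)}$.

\emph{The search.} In one round, we sample lists $\mathcal F$ and $\mathcal F'$ by Theorem \ref{thm:frames} and draw fresh hash functions. We compute the fingerprints of all frames and sort them, looking for $F\in\mathcal F$ and $F'\in\mathcal F'$ with equal fingerprints. We run at most $O(n^\beta\log n)$ rounds and stop at the first such pair. If there is none, we return the zero coupling.

Each round contains a near pair with equal fingerprints with probability $\Omega(n^{-\beta})$. So some pair is found with high probability. In all rounds together there are $O(M^2n^\beta\log n)=O(n^{d+2})$ pairs. With high probability, none of the far ones has equal fingerprints. The pair that we find thus satisfies $\Ov(F\mu,F'\nu)\ge t$, where $t=\theta^{2K_0}$.

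\emph{The matching.} The variable $\Ov_\xi(F\mu,F'\nu)$ lies in $[0,1]$ and has mean at least $t$. It is therefore at least $t^2$ with probability at least
\[
\frac{t-t^2}{1-t^2}=\frac{t}{1+t}=\Omega(1).
\]
We try $O(\log n)$ random shifts and apply Lemma \ref{lem:overlap}(B) to the best one. We return $g=F'^{-1}F$ and the resulting coupling, expressed in the original coordinates. Put $K=4K_0$. With high probability, $|\pi|\ge t^2=\theta^K$. Since $1-\theta^K\le K\eps$, we also have
\[
\cost_1(g,\pi)\le\sqrt d\,s_0(1+4K)\eps=O\big(\sigma\log(e/\eps)\big).
\]

\emph{Running time.} Preprocessing and the final matching take time $O(n\log^3n)$. Up to logarithmic factors, the rounds take time $n^\beta M(q^{d^2}+\lambda q^{2d})$. As $2d\le d^2$, the exponent of $n$ here is at most
\[
\frac{d+1}4+\beta\Big(\frac{d+1}2+d^2+2\Big)<\frac{d+1}4+2d^2\beta=\frac{d+1}4+\gamma.\qedhere
\]
\end{proof}

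\begin{remark}
The output is a matching, so its quality can be checked directly. If $\sigma$, $\theta$ or the unit of length is unknown, one can try a logarithmic number of values of each. No algorithm can promise that $g$ is close to $g_*$, since the clouds may be symmetric.
\end{remark}

\section{Approximating the Robust Partial Gromov-Wasserstein Distance}\label{sec:gw}

\subsection{Approximation Guarantees}

We now assume that one of the clouds is a thick shape with some contamination. The other is an arbitrary cloud as in Convention \ref{conv}.

\begin{theorem}[Approximation of $\mpgw_p^k$]\label{thm:gw}
Let $p\in[1,\infty]$. There is a constant $c>0$ such that the following holds for all $k\ge n^{-A}$. Suppose that $\mu\ge\mu_0$ for a $w$-thick measure $\mu_0$ of mass at least $1-\eta$, and put
\[
\eps_0=\min\big\{1,\ \mpgw_p^k(\mu,\nu)+\eta+n^{-c}\big\}.
\]
Neither $\mu_0$ nor $\eta$ needs to be known.
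\begin{enumerate}[(A)]
\item In time $O(n\log^4n+n^{(d+1)/4+\gamma})$, one can compute a number $v$, a rigid motion $g$ and a partial coupling $\pi$ with $|\pi|\ge1-v$ and $\cost_p(g,\pi)\le kv/2$. In particular, $\mpgw_p^k(\mu,\nu)\le v$. With high probability,
\[
v=O\Big(\big(\eps_0\log(e/\eps_0)\big)^{\frac p{2p-1}}\Big),
\]
where the exponent is $1/2$ for $p=\infty$.
\item In time $O(n^{(d+1)/2+\gamma})$, one can compute a number $v$ such that, with high probability,
\[
\mpgw_p^k(\mu,\nu)\le v=O(\eps_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $\eps_0>w/4$, the value $v=1$ and the zero coupling suffice, and both algorithms include this answer among their candidates. So assume $\eps_0\le w/4$. Both algorithms try every power of two $\eps\in[n^{-c},w/2]$. One of these lies in $[\eps_0,2\eps_0]$, and we call it the \emph{correct} value.

Take a partial coupling that attains \eqref{eq:mpgw}; one exists by compactness. Multiply it by the density $(d\mu_0/d\mu)(x)$. For the correct $\eps$, the result $\pi_*$ has $|\pi_*|\ge1-\eps$ and $\dis_p(\pi_*)\le k\eps$. Its first marginal is obtained from $\mu_0$ by removing mass at most $\eps\le w/2$, so it is $(w/2)$-thick. Proposition \ref{prop:rigidity} gives a motion $g_*$ and a constant $C_1\ge1$ with
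\begin{equation}\label{eq:gstar}
\cost_1(g_*,\pi_*)\le\cost_p(g_*,\pi_*)\le\sigma:=C_1k\eps.
\end{equation}
We use the earlier results with $w/2$, $A+1$ and $\gamma/2$ in place of $w$, $A$ and $\gamma$, and we take $c$ small enough that $\theta=1-\eps$ is admissible in Theorem \ref{thm:main}.

\emph{Proof of (A).} For each $\eps$, run the algorithm of Theorem \ref{thm:main} and sort the pairs of the returned coupling by $|gx-y|$. For each initial segment $\pi$ of the sorted list, evaluate
\[
\max\{1-|\pi|,\ 2\,\cost_p(g,\pi)/k\}.
\]
Return the smallest value $v$ found, together with its $g$ and $\pi$. By \eqref{eq:dis-cost}, $\mpgw_p^k(\mu,\nu)\le v$.

For the correct $\eps$, with high probability the returned coupling has mass at least $1-K\eps$ and $\cost_1$ at most $k\tau$, where $\tau=C_2\eps\log(e/\eps)$ and $C_2\ge1$ is a constant. We may assume $\tau\le1$, since $v\le1$. Put $\delta=\tau^{p/(2p-1)}\ge\eps$, and discard the pairs with $|gx-y|>k\delta^{1-1/p}$. Their mass is at most $\tau/\delta^{1-1/p}=\delta$. For $p<\infty$, the remaining pairs satisfy
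\[
\cost_p^p\le\big(k\delta^{1-1/p}\big)^{p-1}k\tau=(k\delta)^p.
\]
For $p=\infty$, the bound $\cost_\infty\le k\delta$ is immediate. Hence $v=O(\delta)$.

\emph{Proof of (B).} For each $\eps$, apply Theorem \ref{thm:frames} independently $O(\log n)$ times. This gives $O(M^2\log n)$ candidates $g=F'^{-1}F$, and we test each by sampling. Let $\bar\mu$ and $\bar\nu$ be the clouds rounded to the grid of mesh $k\eps$. For the correct $\eps$, \eqref{eq:goodpair} and \eqref{eq:gstar} show that, with high probability, some candidate admits a partial coupling of $g\bar\mu$ and $\bar\nu$ with mass at least $1-\eps$ and $\||x-y|\|_{L^p}\le b$. Here $b=C_3k\eps$ for a constant $C_3$.

For finitely supported measures $\alpha$ and $\alpha'$, define
\[
\mathcal T(\alpha,\alpha')=\min_\pi\Big\{\eps\int\big(|x-y|/b\big)^p\,d\pi+|\alpha|+|\alpha'|-2|\pi|\Big\},
\]
where the minimum is over partial couplings. For $p=\infty$, the integral is replaced by the constraint $|x-y|\le b$. Take a randomly shifted grid of mesh $\sqrt d\,b/\eps$. For each of its cubes $Q$, let $\mathcal T_Q$ be the value of $\mathcal T$ on the restrictions of $g\bar\mu$ and $\bar\nu$ to $Q$. Put $\Theta(g)=\E\sum_Q\mathcal T_Q$.

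The grid separates expected mass at most $\eps$ of the coupling above, so that candidate has $\Theta(g)\le5\eps$. Conversely, suppose that $\Theta(g)\le7\eps$ for some candidate and some $\eps$. Combining the minimizers for a suitable shift gives a partial coupling of mass at least $1-7\eps/2$ with $\||x-y|\|_{L^p}\le7b$. Undoing the rounding and using \eqref{eq:dis-cost} gives $\mpgw_p^k(\mu,\nu)\le C_4\eps$, for a constant $C_4$.

To estimate $\Theta(g)$, draw a shift and a point from $(g\bar\mu+\bar\nu)/2$, and let $Q$ be the cube containing that point. The statistic $2\mathcal T_Q/(g\bar\mu+\bar\nu)(Q)$ lies in $[0,2]$ and has mean $\Theta(g)$. The cube contains $O(\eps^{-d})$ atoms, which can be looked up directly. So $\mathcal T_Q$ is the value of a minimum cost flow problem of size $\eps^{-O(1)}$, and it can be computed in time $\eps^{-O(1)}$ \cite{orlin}. By Hoeffding's inequality, $O(\eps^{-2}\log n)$ samples per candidate estimate all values $\Theta(g)$ to within $\eps$, with high probability.

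We return $\min\{1,C_4\eps\}$ for the least $\eps$ at which some estimate is at most $6\eps$, and $1$ if there is no such $\eps$. The total time is $M^2n^{O(c)}$ up to logarithmic factors, plus the time needed to sample the frames. This is $O(n^{(d+1)/2+\gamma})$ when $c$ is small.
\end{proof}

\subsection{Related Work}\label{sec:related}

\subsubsection{Relation to RANSAC and congruent sets}

Choosing a random base in one cloud and trying all $d$-tuples in the other gives $n^d$ candidate motions \cite{ransac,irani}. Jubran et al.\ \cite{jubran} prove that suitable pairs of $d$-tuples give constant-factor approximations for a wide class of robust costs, and they find such pairs in time $n^{O(d)}$. Theorem \ref{thm:gw}(B) lowers the number of candidates to about $n^{(d+1)/2}$ on thick clouds, and Theorem \ref{thm:main} avoids enumerating them.

In three dimensions, the 4PCS method \cite{aiger} and its refinement \cite{mellado} list the approximately congruent copies of a base, with running times that depend on the size of that list. On the grid of Example \ref{ex:grid}, the list has size of order $n^2$. For noiseless data, bounds on the number of congruent triangles lead to faster algorithms \cite{att}, but the same example shows that such bounds do not survive noise.

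\subsubsection{Relation to matching under rigid motions}

Cabello et al.\ \cite{cabello} approximate the earth mover's distance under planar rigid motions in polynomial time. Indyk and Venkatasubramanian \cite{iv} give nearly linear algorithms for a relaxed bottleneck distance in the plane, which does not discard outliers. Oles et al.\ \cite{oles} approximate the Hausdorff distance under isometries in expected time $O(n\log n)$ when the tolerance and the radius are fixed. In our setting the tolerance may be polynomially small in $n$, and a grid search over the motions of $\R^3$ would need about $\sigma^{-6}$ steps.

\subsubsection{Relation to Akutsu and to hashing}

The birthday paradox was applied to exact congruence testing by Akutsu \cite{akutsu}; see \cite{kim} for a survey of that problem. Hashing a cloud in the frames of its own tuples is the idea of geometric hashing \cite{lamdan}. The amplification in Theorem \ref{thm:main} is locality-sensitive hashing \cite{indyk}, and the descent is a hierarchical form of min-wise sampling \cite{broder,moulton}.

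The observation that the distances to $d$ anchors nearly determine a point, so that one of them must take many values, is the classical argument for distinct distances that goes back to Erd\H{o}s \cite{erdos}. Summing conditional entropies over scales follows the method of local entropy averages \cite{hochman}. What is new here is the sampler of Section \ref{sec:frames}. It lets common randomness fix the distances adaptively, one scale at a time, and so turns the entropy bound into a saving in running time without any search for congruent tuples.

\subsubsection{Relation to Gromov-Wasserstein solvers}

The solvers used in \cite{chapel,chhoa}, and the linear-time low-rank method of Scetbon et al.\ \cite{scetbon}, compute stationary points. Gong et al.\ \cite{gong} show that the exact partial GW value is a minimax optimal estimator under contamination, which is a statistical guarantee rather than a computational one. Hur and Khoo \cite{hur} obtain robust matchings from distance profiles by comparing all $n^2$ pairs of points.

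\subsection{Limitations}\label{sec:limits}

The results are asymptotic. The constants are large, and we have not implemented the algorithms. The almost linear algorithm loses a factor $\log(1/\eps)$ for $p=1$ and a power of $\eps$ for $p>1$. In $\R^3$, our constant-factor approximation of $\mpgw_p^k$ takes almost quadratic time. Both approximations carry an additive term $n^{-c}$ in $\eps_0$.

Thickness is used twice: to pass from distortion to rigid motions, and to supply the extra cluster in Lemma \ref{lem:entropy}. We do not know whether nearly planar clouds in $\R^3$, or thick clouds in dimension $d\ge4$, can be registered in almost linear time in the presence of a constant fraction of outliers. Example \ref{ex:grid} limits the method of frame lists, but it is not a lower bound for the registration problem itself.

\end{document}
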